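# Optimal Design for Random Walk Metropolis–Hastings on Product Targets: When Is the 0.23 Rule Best?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a scalar target, the symmetric random walk proposal with the smallest unit-lag covariance is a two-point measure. For a high-dimensional product target, the standard choice is a Gaussian proposal tuned to acceptance rate 0.23. We ask which proposal is best for a product target when all symmetric step distributions compete. For the logistic product we solve the problem exactly: in every dimension $d\ge2$, an optimal step changes exactly two coordinates. For every $k$ we construct a smooth log-concave product whose optimal steps change exactly $k$ coordinates, and we give a non-Gaussian product for which no proposal beats the 0.23 rule. The latter can happen only if the kurtosis of the score lies between 2.08 and 3. Finally, for symmetric unimodal factors, updating one coordinate at a time achieves at least $94.99\ldots\%$ of the efficiency of the 0.23 rule, and this constant is sharp.

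**Keywords:** autocovariance, optimal scaling, Fisher information, Markov chain Monte Carlo (MCMC)

## I. Introduction

The random walk Metropolis–Hastings (RWMH) algorithm leaves one choice to its user, namely the distribution of the proposed step. A common way to compare such choices is the unit-lag covariance of the stationary chain, or equivalently its expected squared jump.

In high dimension, Roberts, Gelman and Gilks [1] optimized the scale of a Gaussian step for product targets and obtained the "0.23 rule." Neal and Roberts [2] showed that the limiting efficiency is unchanged when only a fixed proportion of the coordinates is updated, and they later examined particular non-Gaussian families [3]. Sherlock and Roberts [4] gave exact formulas for spherically symmetric targets.

In one dimension, the shape of the step matters as well as its scale. Yang and Rodríguez [5] observed that bimodal steps outperform Gaussian ones. Zhang and Spall [6] minimized the unit-lag covariance over all symmetric steps for symmetric unimodal targets, and found a two-point measure. They also related the unit-lag covariance matrix of a product target to the 0.23 rule, but there the step is assumed Gaussian. Fill and Janson [7] then proved positivity of the unit-lag correlation for general targets in $\mathbb R^d$, without treating design.

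These works leave open what happens when the unrestricted design problem of [6] is posed for a product target. In particular, how many coordinates should a step change? We obtain the following answers.

- For the logistic product and every $d\ge2$, the optimal steps have exactly two nonzero coordinates, each equal to $\pm3.086\ldots$ (Theorem 4.5).
- Every block size is optimal for some product, and the 0.23 rule is asymptotically optimal among all proposals for some non-Gaussian product (Theorem 4.7).
- An explicit moment condition guarantees that a block of fixed size beats the 0.23 rule (Theorem 3.3).
- For symmetric unimodal factors, the scalar two-point design applied to a random coordinate loses at most about 5% to the 0.23 rule, with a sharp constant (Theorem 3.5).

The first result resembles Ball's theorem [8] that the largest central section of a cube has a normal vector with two equal nonzero coordinates. Our proof borrows his use of Fourier inversion and Hölder's inequality. Other borrowed ideas are credited where they appear.

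We note that the Gaussian target conceals the question. For $\mathcal N(\boldsymbol 0,\boldsymbol I_d)$, a step $\boldsymbol z$ is accepted with average probability $2\Phi(-\|\boldsymbol z\|/2)$ [4]. Every step of length $2.38\ldots$ is therefore optimal, however many coordinates it changes.

Section II sets up the problem. Section III proves the results that hold for general factors. Section IV determines optimal steps. Section V evaluates the resulting designs, and Section VI concludes.

## II. Preliminaries

### A. Metropolis–Hastings algorithm

The target is $\pi_d(\boldsymbol x)=\prod_{i=1}^dp(x_i)$, and the step distribution $\phi$ is any probability measure on $\mathbb R^d$ that is symmetric about $\boldsymbol 0$. From $\boldsymbol X_t$, the chain draws $\boldsymbol Z\sim\phi$ and moves to $\boldsymbol X_t+\boldsymbol Z$ with probability $\min\{1,\pi_d(\boldsymbol X_t+\boldsymbol Z)/\pi_d(\boldsymbol X_t)\}$. Otherwise it stays. We take the chain to be stationary.

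### B. Notation

Throughout, $p$ is a positive, even, $C^1$ density with variance $\sigma^2<\infty$. Its score is $g=(\log p)'$, and its Fisher information $m=\mathbb E[g^2]$ is assumed finite. Moments of functions on $\mathbb R$ are taken under $p$.

Let $\Phi$ be the standard normal distribution function, and let $\tau=1.1906\ldots$ be the unique maximizer of $t^2\Phi(-t)$ on $t>0$. Put
$$h^*=8\tau^2\Phi(-\tau)=1.32573\ldots,\qquad\text{and note that } 2\Phi(-\tau)=0.2338\ldots.$$

### C. Problem Setup

The average acceptance probability of a step $\boldsymbol z$ is
$$a(\boldsymbol z)=\int\min\{\pi_d(\boldsymbol x),\pi_d(\boldsymbol x+\boldsymbol z)\}\,\mathrm d\boldsymbol x .$$
As in [6], [7], reversibility gives
$$\mathrm{Cov}(\boldsymbol X_t,\boldsymbol X_{t+1})=\sigma^2\boldsymbol I_d-\tfrac12\int a(\boldsymbol z)\,\boldsymbol z\boldsymbol z^\top\phi(\mathrm d\boldsymbol z).\tag{1}$$
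Define
$$J(\boldsymbol z)=\|\boldsymbol z\|^2a(\boldsymbol z),\qquad M_d=\max_{\boldsymbol z\in\mathbb R^d}J(\boldsymbol z).$$
The maximum exists because $a$ is continuous and $a(\boldsymbol z)\le2\,\mathbb P(\|\boldsymbol X_t\|\ge\|\boldsymbol z\|/2)=o(\|\boldsymbol z\|^{-2})$. We call a maximizer an *optimal step*, and we call $\int J\,\mathrm d\phi$ the *efficiency* of $\phi$. Zero coordinates do not affect $J$, so $M_d$ is nondecreasing in $d$.

A proposal minimizes the trace of (1) exactly when it is concentrated on optimal steps. Applying a uniformly random signed permutation to an optimal step gives
$$\mathrm{Cov}(\boldsymbol X_t,\boldsymbol X_{t+1})=\Big(\sigma^2-\frac{M_d}{2d}\Big)\boldsymbol I_d ,$$
which also minimizes the largest eigenvalue. This proposal is atomic. As in the scalar case, adding a small Gaussian perturbation restores irreducibility at an arbitrarily small cost in efficiency.

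## III. Main Results

We begin with a formula that separates the coordinates. Let $\nu(\mathrm du)=\mathrm du/(\pi(1+u^2))$ be the Cauchy distribution. Write $w=(1+\mathrm iu)/2$ and
$$H(u,z)=\int p(x+z)^{w}\,p(x)^{\bar w}\,\mathrm dx .$$

**Lemma 3.1.** *We have*
$$a(\boldsymbol z)=\int\prod_{i=1}^dH(u,z_i)\,\nu(\mathrm du).\tag{2}$$
*For each $u$, the function $H(u,\cdot)$ is the characteristic function of a symmetric distribution with variance $|w|^2m$.*

*Proof.* The characteristic function of $\nu$ is $e^{-|t|}$. Hence, for $\alpha,\beta>0$,
$$\min\{\alpha,\beta\}=\sqrt{\alpha\beta}\,e^{-|\log(\alpha/\beta)|/2}=\int\alpha^w\beta^{\bar w}\,\nu(\mathrm du).$$
Fubini's theorem gives (2).

Next, $H(u,\cdot)$ is the autocorrelation of the even function $f=p^w$, which has $L^2$ norm one. By Plancherel's theorem it is the characteristic function of the even density $|\hat f|^2$. The variance of this density is $\|f'\|_2^2=|w|^2m$. ∎

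**Corollary 3.2.** *If $\|\boldsymbol z\|\to\ell$ and $\max_i|z_i|\to0$ as $d\to\infty$, then $a(\boldsymbol z)\to2\Phi(-\ell\sqrt m/2)$.*

*Proof.* The product in (2) is bounded by one and tends to $\exp(-|w|^2m\ell^2/2)$. This limit is the integrand of (2) for the scalar standard normal target and the step $\ell\sqrt m$. Its integral is therefore $2\Phi(-\ell\sqrt m/2)$. ∎

In particular, Gaussian steps tuned by the 0.23 rule have limiting efficiency $h^*/m$, in agreement with [1], [6]. This number is our benchmark. The next result compares it with blocks of large but fixed size.

**Theorem 3.3.** *Suppose that $p$ is $C^2$ and that $\mathbb E[g^4]$ and $\mathbb E[(g')^2]$ are finite. Define*
$$\Gamma=\mathrm{Var}(g')+\gamma\,\big(\mathbb E[g^4]-3m^2\big),\qquad\gamma=\frac{3-\tau^2}{12\tau^2}=0.0930\ldots.$$
*If $\Gamma>0$, there is a $k$ such that $M_d\ge M_k>h^*/m$ for all $d\ge k$.*

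*Proof.* Put $B=\mathbb E[g^4]-3m^2$. The functions $gp$ and $g^3p$ are integrable and have integrable derivatives, so those derivatives integrate to zero. Thus
$$\mathbb E[g']=-m,\qquad\mathbb E[g'g^2]=-\tfrac13\mathbb E[g^4].\tag{3}$$
The distribution in Lemma 3.1 has fourth moment $\|f''\|_2^2=|w|^2\,\mathbb E|g'+wg^2|^2$. By (3), its fourth cumulant is
$$\kappa(u)=|w|^2\big[\mathrm{Var}(g')-B/3+|w|^2B\big].$$

Let $k$ be even, and set $z=2\tau/\sqrt{mk}$ and $x=\tau^2(1+u^2)/2$. The cumulant expansion gives, for each $u$,
$$k\big(H(u,z)^k-e^{-x}\big)\longrightarrow\frac{2\tau^4}{3m^2}\,e^{-x}\kappa(u).$$
Also $H(u,z)\ge1-x/k$. Since $k$ is even,
$$H(u,z)^k\ge(1-x/k)_+^k\ge e^{-x}(1-x^2/k).$$
The sequence above is therefore bounded below by the bounded function $-x^2e^{-x}$, and Fatou's lemma applies. Using $|w|^2\nu(\mathrm du)=\mathrm du/(4\pi)$, we find for the step with $k$ coordinates equal to $z$ that
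$$\liminf_k\,k\big[a(z,\dots,z)-2\Phi(-\tau)\big]\ge\frac{\tau^4}{6\pi m^2}\int e^{-x}\Big[\mathrm{Var}(g')-\frac B3+\frac{1+u^2}4B\Big]\mathrm du .$$
Under the Gaussian weight $e^{-x}$, the mean of $u^2$ is $\tau^{-2}$. The right side is thus a positive multiple of $\Gamma$. Multiplying by $kz^2=4\tau^2/m$ proves the claim. ∎

**Corollary 3.4.** *Let $p$ be non-Gaussian and satisfy the smoothness and moment assumptions of Theorem 3.3. If $M_d\le h^*/m$ for all $d$, then $K=\mathbb E[g^4]/m^2$ satisfies $2.08<K<3$.*

*Proof.* Since $p$ is not Gaussian, $\mathrm{Var}(g')>0$. So $K\ge3$ implies $\Gamma>0$.

By (3), $\mathrm{Cov}(g',g^2)=m^2(3-K)/3$, while $\mathrm{Var}(g^2)=m^2(K-1)>0$. The Cauchy–Schwarz inequality gives
$$\Gamma\ge m^2(3-K)\Big[\frac{3-K}{9(K-1)}-\gamma\Big],$$
which is positive for $K\le2.08$. ∎

For the generalized hyperbolic secant family $p\propto\operatorname{sech}^\alpha$ used in [6], one has $K=3(\alpha+1)/(\alpha+3)$. Hence a fixed block beats the 0.23 rule whenever $\alpha\le3.5$. We next show that the smallest block is never far behind that rule.

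**Theorem 3.5.** *Let $\theta=0.8603\ldots$ be the root of $\theta\tan\theta=1$ in $(0,\pi/2)$. If $p$ is unimodal, then*
$$M_1\ge\frac{4\theta^4}{(1+\theta^2)\,m}=0.9499\ldots\times\frac{h^*}m .$$
*Equality holds for*
$$p_0(x)=\begin{cases}\tfrac12\cos^2(\theta x),&|x|\le1,\\[2pt] \tfrac12\cos^2(\theta)\,e^{-2(|x|-1)},&|x|>1.\end{cases}$$

*Proof.* The product $mM_1$ is invariant under scaling, so assume $m=2\theta^2$. Let $\chi(x)=\theta\tan(\theta x)$ for $|x|\le1$, and $\chi(x)=\operatorname{sgn}x$ otherwise. This function is bounded and Lipschitz. Moreover, $\chi'-\chi^2$ equals $\theta^2$ inside $(-1,1)$ and $-1$ outside. Integration by parts gives
$$0\le\mathbb E[(g+2\chi)^2]=m-4\theta^2+4(1+\theta^2)\,\mathbb P(|X|>1).\tag{4}$$
Thus $\mathbb P(|X|>1)\ge\theta^2/(2+2\theta^2)$. For a symmetric unimodal density, $a(z)=\mathbb P(|X|>|z|/2)$ [6]. Hence $M_1\ge J(2)\ge2\theta^2/(1+\theta^2)$, as required.

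For $p_0$ we have $g=-2\chi$ and $\mathbb P(|X|>1)=p_0(1)=\theta^2/(2+2\theta^2)$. The identity in (4) then gives $m=2\theta^2$. Since $p_0$ is log-concave, so is $y^2\,\mathbb P(|X|>y)$, and its derivative vanishes at $y=1$. Therefore $M_1=J(2)$. ∎

The device in (4) and densities of this shape come from Huber's theory of least informative distributions [9].

## IV. Optimal Proposal Design

We first solve the design problem for the logistic density $p(x)=e^{-x}/(1+e^{-x})^2$. Here $m=1/3$, so the benchmark is $h^*/m=3.977\ldots$.

The substitution $v=1/(1+e^{-x})$ turns $p(x+z)/p(x)$ into $e^z/(1+v(e^z-1))^2$. Integrating the $w$th power over $v\in(0,1)$ yields
$$H(u,2y)=\frac{\sin(uy)}{u\sinh y}.$$
Write
$$W(y)=\frac{\sinh y}y,\qquad A(\boldsymbol y)=a(2\boldsymbol y),\qquad F(\boldsymbol y)=\|\boldsymbol y\|^2A(\boldsymbol y)=\tfrac14J(2\boldsymbol y).$$
By its power series, $W(y)$ is strictly convex in $y^2$. With $U_i$ independent and uniform on $[-1,1]$, equation (2) becomes
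$$A(\boldsymbol y)=\frac{\mathbb E\exp(-|\sum_iy_iU_i|)}{\prod_iW(y_i)}.\tag{5}$$
For $|c|\le x$ we have $\mathbb Ee^{-|c+xU_1|}=(1-e^{-x}\cosh c)/x$. Consequently
$$A(x,y)=\frac{1/W(y)-e^{-x}}{\sinh x},\qquad x\ge y\ge0.\tag{6}$$

Until Theorem 4.5, let $d\ge2$ and let $\boldsymbol y^*$ be a maximizer of $F$, ordered so that $y_1^*\ge\dots\ge y_d^*\ge0$. Put $A^*=A(\boldsymbol y^*)$. By (6),
$$F(\boldsymbol y^*)\ge F(1.54,1.54)=1.01834\ldots>1.0183.\tag{7}$$

**Lemma 4.1.** *We have $e^{-2}\le A^*\le1/3$.*

*Proof.* Let $f(c)=A(c\boldsymbol y^*)$ for $c\ge0$. Marginals of log-concave functions are log-concave [10], so $f$ is log-concave.

Each superlevel set of $\pi_d$ meets each line parallel to $\boldsymbol y^*$ in an interval. Integrating over levels and lines expresses $f$ as a mixture of functions $(L-2c\|\boldsymbol y^*\|)_+$. So $f$ is also convex, and the two properties together make it differentiable for $c>0$.

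Optimality gives $f'(1)=-2A^*$. Since $f(0)=1$, the tangent inequalities at $c=1$ for $f$ and $\log f$ read $1\ge3A^*$ and $0\le\log A^*+2$. ∎

The next lemma shows that, once one coordinate is large, it pays to merge all the others. Define
$$\psi_c(R)=e^{-R}(R^2+3R+3)+c\,\big[(R^2+3)\sinh R-3R\cosh R\big].$$

**Lemma 4.2.** *If $3/W(y_1^*)<\inf_{R>0}\psi_{A^*}(R)$, then $\boldsymbol y^*$ has at most two nonzero coordinates.*

*Proof.* We use a representation familiar from Khinchine inequalities [11]. Let $\boldsymbol\xi_i$ be independent and uniform on the unit sphere of $\mathbb R^3$, and put $\mathsf R=\|\sum_{i\ge2}y_i^*\boldsymbol\xi_i\|$. One coordinate of $\boldsymbol\xi_i$ is uniform on $[-1,1]$. By rotational invariance, $\sum_{i\ge2}y_i^*U_i$ has the law of $\mathsf RU$, where $U$ is uniform on $[-1,1]$ and independent of $\mathsf R$. Hence
$$\mathbb E[\mathsf R^2]=\sum_{i\ge2}(y_i^*)^2=:\rho^2,\qquad\mathbb E\,W(\mathsf R)=\mathbb E\,e^{\mathsf RU}=\prod_{i\ge2}W(y_i^*).$$
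Set
$$\Lambda(R)=W(R)\,[A(y_1^*,R)-A^*]=\frac{\mathbb E\,e^{-|y_1^*U_1+RU|}}{W(y_1^*)}-A^*W(R).$$
By (5), $\mathbb E\,\Lambda(\mathsf R)=0$. The function $\Lambda$ is $C^1$ for $R>0$, since it is the average of a fixed continuous function over $[-R,R]$.

We claim that $\Lambda$ is strictly concave in $R^2$. For $R\le y_1^*$, equation (6) shows that $\Lambda$ is a constant minus a positive multiple of $W(R)$. For $R\ge y_1^*$, we have $\Lambda=n(R)/R$ with $n(R)=1/W(y_1^*)-e^{-R}-A^*\sinh R$. There
$$\frac{\mathrm d^2\Lambda}{\mathrm d(R^2)^2}=\frac{R^2n''-3Rn'+3n}{4R^5}=\frac{3/W(y_1^*)-\psi_{A^*}(R)}{4R^5}<0.$$
This proves the claim.

If three coordinates are nonzero, then $\mathsf R$ is not constant, and Jensen's inequality gives $\Lambda(\rho)>0$. So $(y_1^*,\rho)$ has the same norm as $\boldsymbol y^*$ and a larger acceptance probability, a contradiction. ∎

To exclude steps whose coordinates are all small, define
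$$\Psi(s,y)=sy^2\int|H(u,2y)|^s\,\nu(\mathrm du).$$
Hölder's inequality in (2), with exponents $\|\boldsymbol y\|^2/y_i^2$, gives
$$F(\boldsymbol y)\le\max_{i:\,y_i\ne0}\Psi\big(\|\boldsymbol y\|^2/y_i^2,\,|y_i|\big).\tag{8}$$

**Lemma 4.3.** *For $s\ge1$ and $0<y\le3/2$,*
$$\Psi(s,y)\le\overline\Psi(s,y):=0.9943+0.1572\log\Big(1+\frac{y^2}{15}\Big)+0.002764\,\frac{s\,y^3\,\eta_s^{\,s-2}}{W(y)^s},$$
*where $\eta_s=0.2173$ for $s\ge2$ and $\eta_s=0.116$ for $s<2$.*

*Proof.* First consider $|u|<\pi/y$. With $\beta_n=(\pi n)^{-2}$, the product formulas for $\sin$ and $\sinh$ give
$$\log H(u,2y)=\sum_{n\ge1}\beta_nG(\beta_n),\qquad G(\beta)=-\int_0^{u^2y^2}\frac{\mathrm dt}{1-t\beta}-\int_0^{y^2}\frac{\mathrm dt}{1+t\beta}.$$
The function $G$ is concave on $[0,\pi^{-2}]$, and $\sum\beta_n=1/6$, $\sum\beta_n^2=1/90$. Jensen's inequality bounds the sum by $G(1/15)/6$.

Put $\lambda=y^2/15$ and $N=5s/2$. This range of $u$ then contributes at most $6N\lambda D(\lambda)$ to $\Psi$, where
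$$D(\lambda)=\int\Big(\frac{(1-\lambda u^2)_+}{1+\lambda}\Big)^N\nu(\mathrm du).$$
For fixed $N$ we have $D(0)=1$ and $D(\infty)=0$. Differentiation in $\lambda$ cancels the factor $1+u^2$ in $\nu$ and shows that $-D'(\lambda)\propto\lambda^{-1/2}(1+\lambda)^{-N-1}$. So $D$ is a Student tail probability, which we bound as in Wallace [12]. In the variable $\xi=\log(1+\lambda)$, the corresponding density is proportional to
$$\xi^{-1/2}e^{-(N+1/4)\xi}\,W(\xi/2)^{-1/2}.$$
The last factor is decreasing, so dropping it and renormalizing increases every tail probability. Thus $D(\lambda)\le2\Phi(-t)$ with $t^2=(2N+\tfrac12)\xi$. Since $2N\xi=t^2-\xi/2$,
$$6N\lambda D(\lambda)\le\frac{e^\xi-1}\xi\,\omega(\xi/2),\qquad\omega(c):=\sup_{t\ge0}\,6(t^2-c)\Phi(-t).$$

The expression maximized is log-concave where it is positive. For $c=0$ its maximum is $0.9942997\ldots$, at $t=\tau$. For $c=0.07$ its maximum is $0.94668\ldots$, at $t\approx1.227$. As $\omega$ is convex, $\omega(c)\le0.9943-0.68c$ on $[0,0.07]$. Our range of $y$ gives $\xi<0.14$, so the contribution is at most
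$$\frac{e^\xi-1}\xi\,(0.9943-0.34\,\xi)\le0.9943+0.1572\,\xi.$$
The last inequality holds because all Taylor coefficients of the left side beyond the linear one are negative.

The range $|u|\ge\pi/y$ contributes at most
$$\frac2\pi\,\frac{s\,y^3}{W(y)^s}\,I(s),\qquad I(s)=\int_\pi^\infty\Big|\frac{\sin x}x\Big|^s\frac{\mathrm dx}{x^2}.$$
Three integrations by parts give $I(2)=\frac13(\pi^{-1}-\pi+2\,\mathrm{Si}(2\pi))=0.004340\ldots$, where $\mathrm{Si}$ is the sine integral. Hence $2I(2)/\pi<0.002764$.

For $s\ge2$, use $|\sin x/x|<0.2173$ on $[\pi,\infty)$. For $s<2$, Hölder's inequality and $I(0)=1/\pi$ give $I(s)\le I(2)\,(\pi I(2))^{(s-2)/2}$, and $\sqrt{\pi I(2)}>0.116$. ∎

**Lemma 4.4.** *In dimension two, every maximizer of $F$ has coordinates of equal absolute value.*

*Proof.* Suppose that $(x,y)$ is a maximizer with $x>y\ge0$. By (6), stationarity in $x$ gives
$$\frac{2x}{x^2+y^2}=\frac{\cosh x-W(y)}{(1-W(y)e^{-x})\sinh x}\ge\frac{\cosh x-W(y)}{\sinh x}.$$
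The rightmost expression minus the leftmost is concave in $y^2\in[0,x^2]$. Its endpoint values are $\tanh(x/2)-2/x$ and $\coth x-2/x$, both positive if $x\ge5/2$. Hence $x<5/2$.

Differentiating (6) also gives
$$2xW(y)\sinh^2x\,\Big[\frac{\partial A}{\partial(y^2)}-\frac{\partial A}{\partial(x^2)}\Big]=\cosh x-W(y)-x\sinh x\sum_{n\ge1}\frac2{y^2+\pi^2n^2},$$
where the series equals $W'(y)/(yW(y))$. The right side is concave in $y^2$ and vanishes at $y=x$. At $y=0$ it equals $\sinh x\,[\tanh(x/2)-x/3]$, which is positive for $0<x<5/2$. It is therefore positive for all $y<x$. Transferring a small amount from $x^2$ to $y^2$ increases $F$, a contradiction. ∎

These lemmas determine the optimal design in every dimension.

**Theorem 4.5.** *For the logistic product in any dimension $d\ge2$, a step is optimal if and only if it has exactly two nonzero coordinates, each equal to $\pm z^*$. Here $z^*=3.086\ldots$ is the unique maximizer on $(0,\infty)$ of*
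$$\frac{z^2(z-1+e^{-z})}{\sinh^2(z/2)}.\tag{9}$$
*In particular, $M_d=4.073\ldots>h^*/m$ for every $d\ge2$.*

*Proof.* We have
$$\psi_c'(R)=R\,\big[c\,(R\cosh R-\sinh R)-(R+1)e^{-R}\big],$$
and the bracket increases with $R$ when $c>0$. For $j=0,\dots,6$, define
$$R_j=1.60+0.05j,\qquad\bar y_j=1.25+0.04j,\qquad c_j=\frac{(R_j+1)e^{-R_j}}{R_j\cosh R_j-\sinh R_j}.$$
Then $R_j$ minimizes $\psi_{c_j}$. Since $\psi_c$ is nondecreasing in $c$,
$$\inf_R\psi_c(R)\ge\psi_{c_j}(R_j)\qquad\text{for }c\ge c_j.\tag{10}$$

Set $c_{-1}=1/3$, and let $s_j$ be $1.0183/(c_{j-1}\bar y_j^2)$ rounded down to two decimals. Direct evaluation gives Table I, whose last column is rounded up.

**Table I.** Constants in the proof of Theorem 4.5.

| $j$ | $c_j$ | $\psi_{c_j}(R_j)$ | $3/W(\bar y_j)$ | $s_j$ | $\overline\Psi(s_j,\bar y_j)$ |
|---|---|---|---|---|---|
| 0 | 0.30024 | 2.3427 | 2.3409 | 1.95 | 1.0172 |
| 1 | 0.26143 | 2.3075 | 2.3053 | 2.03 | 1.0176 |
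| 2 | 0.22809 | 2.2719 | 2.2693 | 2.20 | 1.0176 |
| 3 | 0.19937 | 2.2359 | 2.2329 | 2.37 | 1.0176 |
| 4 | 0.17457 | 2.1997 | 2.1964 | 2.56 | 1.0177 |
| 5 | 0.15310 | 2.1632 | 2.1596 | 2.77 | 1.0179 |
| 6 | 0.13447 | 2.1265 | 2.1226 | 2.99 | 1.0182 |

Because $c_6<e^{-2}$, Lemma 4.1 provides a $j$ with $c_j\le A^*\le c_{j-1}$. By (7), $\|\boldsymbol y^*\|^2>1.0183/c_{j-1}$.

Suppose that $y_1^*\le\bar y_j$. Then every exponent in (8) is at least $s_j$. The function $\overline\Psi$ decreases in $s\ge1$, since $1/s+\log\eta_s<0$. For $s\le3$ it increases in $y\le3/2$, since $W'/W\le y/3$. Hence
$$F(\boldsymbol y^*)\le\overline\Psi(s_j,\bar y_j)<1.0183,$$
contrary to (7).

Therefore $y_1^*>\bar y_j$, and Table I gives $3/W(y_1^*)<\psi_{c_j}(R_j)$. By (10) and Lemma 4.2, at most two coordinates are nonzero. By Lemma 4.4, there are exactly two and they are equal.

Finally, (6) shows that $J(z,z)$ is the function (9). It is strictly log-concave because $a(z,z)$ is log-concave, so its maximizer is unique. ∎

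We now show that every other block size also occurs. Let $\mathrm{He}_n$ be the monic Hermite polynomials for $\mathcal N(0,1)$, so that $\mathrm{He}_5(\tau)>0>\mathrm{He}_3(\tau)$. For a fixed real $b$, define
$$p_\varepsilon\propto e^{-V},\qquad V(x)=\frac{x^2}2+\varepsilon Q(x),\qquad Q=\frac{\mathrm{He}_6}{\mathrm{He}_5(\tau)}-2b\,\frac{\mathrm{He}_4}{\mathrm{He}_3(\tau)}.\tag{11}$$
Choose $\varepsilon_0>0$ so that $V''\ge1/2$ for $0\le\varepsilon\le\varepsilon_0$. Write $t_i=z_i^2$ and $T=\sum_it_i$. We need a perturbation estimate that is uniform in the dimension.

**Lemma 4.6.** *On the set $1\le T\le70$, $0\le\varepsilon\le\varepsilon_0$, every partial derivative of $a$ in $(t_1,\dots,t_d,\varepsilon)$ of order at most four is bounded by a constant independent of $d$.*

*Proof.* Write $H(u,z)=\int Pe^{\mathrm iuzS}\,\mathrm dx$, where
$$P=\sqrt{p_\varepsilon(x+z/2)\,p_\varepsilon(x-z/2)},\qquad S=\frac{V(x-z/2)-V(x+z/2)}{2z}.$$
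Both $\log P$ and $S$ are polynomials in $x$ and $t=z^2$, and $|\partial_xS|\ge1/4$. The function $P$ and all its derivatives decay rapidly in $x$, uniformly for $t\le70$ and $\varepsilon\le\varepsilon_0$.

Repeated integration by parts shows that $\int Pe^{\mathrm i\zeta S}\mathrm dx$ and its derivatives in $(t,\varepsilon)$ are Schwartz functions of $\zeta$, uniformly in these parameters. They are even in $\zeta$. Hence $H=L(u^2t,t,\varepsilon)$, where $L$ is smooth and all its derivatives decay rapidly in the first argument.

This gives three bounds, with constants $C$ and $0<c\le1$.

1. A derivative of $H$ in $(t,\varepsilon)$ of order $j\le4$ is at most $C(1+u^2)^j(1+u^2t)^{-4}$ in modulus.
2. A derivative in $\varepsilon$ alone is at most $Ct(1+u^2)(1+u^2t)^{-4}$. For $u^2t\ge1$ this follows from the decay of $L$. For $u^2t<1$ it follows from the mean value theorem, since $H=1$ at $t=0$.
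3. $|H|\le(1+cu^2t)^{-4}$. Indeed, $\int P\le1$, and the law of $S$ under $P/\int P$ has a density. Its variance is bounded below and its fourth moment is bounded above. This gives the bound for small $\zeta=uz$. Compactness gives it for intermediate $\zeta$, and rapid decay for large $\zeta$.

Now differentiate the product in (2) at most four times. A factor that is differentiated only in $\varepsilon$ carries the weight $t_i$, and these weights sum to at most 70. The result is therefore bounded by
$$C'(1+u^2)^4\prod_i(1+cu^2t_i)^{-4}\le C'(1+u^2)^4(1+cu^2)^{-4},$$
which is bounded uniformly in $u$ and $d$. ∎

**Theorem 4.7.** *Consider the product target with factor (11).*

*(i) Let $k\ge1$ be an integer and $b=1/k$. For every sufficiently small $\varepsilon>0$ and all $d\ge k$, each optimal step has exactly $k$ nonzero coordinates, of equal absolute value.*

*(ii) Let $b=-1$. For every sufficiently small $\varepsilon>0$ and all $d$, each optimal step has $d$ coordinates of equal absolute value. Moreover $M_d\uparrow h^*/m$, so the 0.23 rule is asymptotically optimal among all symmetric proposals.*

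*Proof.* Since $V''\ge1/2$, we have $P\le e^{-z^2/16}p_\varepsilon(x)$, and hence $J\le Te^{-T/16}$. For small $\varepsilon$ we also have $M_d\ge M_1>1$. So optimal steps satisfy $1\le T\le70$.

Put $r=\sqrt T/2$. By Lemma 4.6, $J=8r^2\Phi(-r)+O(\varepsilon)$ uniformly in $d$. At optimal steps, therefore, $r\to\tau$ uniformly in $d$ as $\varepsilon\to0$.

Let $\boldsymbol X$ be standard normal, $Y=\boldsymbol z^\top\boldsymbol X/\|\boldsymbol z\|$, and $v_i=t_i/T$. We differentiate the definition of $a$ at $\varepsilon=0$, where the two densities agree only on a hyperplane. We use
$$\mathbb E[\mathrm{He}_{2n}(X_i)\mid Y]=v_i^n\,\mathrm{He}_{2n}(Y),\qquad\mathbb E[\mathrm{He}_{2n}(Y);\,Y>r]=\mathrm{He}_{2n-1}(r)\,\Phi'(r).$$
This gives
$$\partial_\varepsilon a\big|_{\varepsilon=0}=-2\sum_i\mathbb E[Q(X_i);\,Y>r]=-2\Phi'(r)\sum_i\Big[\frac{\mathrm{He}_5(r)}{\mathrm{He}_5(\tau)}v_i^3-2b\,\frac{\mathrm{He}_3(r)}{\mathrm{He}_3(\tau)}v_i^2\Big].$$

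Fix $T$ at its value for an optimal step. By Taylor's theorem in $\varepsilon$, the corresponding $\boldsymbol v$ minimizes, over the probability simplex, a symmetric function
$$f(\boldsymbol v)=\sum_iq(v_i)+e(\boldsymbol v),\qquad q(v)=v(v-b)^2.$$
By Lemma 4.6, the error $e$ and its first two derivatives along any transfer of mass between two coordinates are bounded by some $\delta$. Here $\delta\to0$ as $\varepsilon\to0$, uniformly in $d$.

(i) Comparison with the uniform vector on $k$ coordinates gives $\sum_iq(v_i)\le2\delta$. The coordinates with $|v_i-1/k|>\delta^{1/3}$ therefore have total mass at most $2\delta^{1/3}$. For small $\delta$, exactly $k$ coordinates are close to $1/k$, and the others are close to zero.

Since $q'(0)=k^{-2}$ and $q'(1/k)=0$, moving mass from a small positive coordinate to a large one would decrease $f$. So the small coordinates vanish. Since $q''(1/k)=2/k$, the function $f$ is strictly convex along the segment that swaps two large coordinates. By symmetry they are equal.

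(ii) Now $q''\ge4$ on $[0,1]$, so the same convexity argument gives $v_i=1/d$ for all $i$. The optimal steps have bounded norm, so Corollary 3.2 applies to them along subsequences. It also applies to the steps with all coordinates equal to $2\tau/\sqrt{md}$. Hence $M_d\to h^*/m$, and $M_d$ is nondecreasing. ∎

## V. Numerical Study

Table II compares block designs for the logistic product, each at its best step size. No simulation is involved. The first two rows come from (6). The third uses the evaluation
$$A(y,y,y)=\frac{3y^2-2+3e^{-y}-e^{-3y}}{4\sinh^3y}$$
of (5).

**Table II.** Block designs for the logistic product.

| Design | Step per coordinate | Acceptance rate | Efficiency | Ratio to $h^*/m$ |
|---|---|---|---|---|
| One coordinate | $\pm4.44$ | 0.196 | 3.863 | 0.971 |
| Two coordinates | $\pm3.09$ | 0.214 | 4.073 | 1.024 |
| Three coordinates | $\pm2.47$ | 0.220 | 4.019 | 1.010 |
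| Gaussian, $d\to\infty$ | s.d. $4.12/\sqrt d$ | 0.234 | 3.977 | 1 |

Efficiency is not monotone in the block size: one coordinate is worse than the 0.23 rule, while two are better. The improvement is modest. By Theorem 4.5, this 2.4% is the most that any symmetric proposal can gain over the benchmark, in any dimension.

## VI. Concluding Remarks and Future Work

For product targets, the optimality of the 0.23 rule among all symmetric proposals depends on the factor $p$. The best step can involve any fixed number of coordinates, and for the logistic factor that number is two. This dependence is invisible in limits where the number of updated coordinates grows with the dimension.

Our optimality statements concern the unit-lag criterion of [6]. We do not claim that the same steps maximize effective sample size, which depends on all lags and requires the atomic proposals to be smoothed. That design problem remains open, as does the exact block size for the other members of the generalized hyperbolic secant family.
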